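# Annealed Message Passing Solves Integral MAP Relaxations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many tractable cases of the maximum a posteriori (MAP) problem, including NAND Markov random fields with perfect graphs, have a linear programming (LP) relaxation that is tight for all unary potentials. Foulds et al. (2011) ask which of these cases message passing can solve. Existing general guarantees are polynomial in the inverse accuracy, and hence exponential in the length of the input. We show that tightness for all unary potentials forces the dual LP to be well conditioned, whatever the subdeterminants of its constraint matrix. As a result, a standard monotone message passing algorithm with a fixed cooling rate finds the exact MAP in polynomial time. This holds for every such full-dimensional model with pairwise, bounded-size or cardinality factors. We extend the result to relaxations with exponentially many constraints. There, a simple price adjustment rule replaces the ellipsoid method on every full-dimensional 0/1 polytope whose inequalities have small integer coefficients. Counterexamples show that tightness of a single instance is not enough, and that full dimension is needed.

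## 1 INTRODUCTION

The most likely configuration of a graphical model is NP-hard to compute, but it can often be recovered from an LP relaxation. Message passing algorithms work on the dual of this relaxation, improving an upper bound by local updates. They are attractive because they use no global linear algebra. Their guarantees, however, are much weaker than those of general LP solvers.

Jebara (2009) observes that the clique relaxation of a NAND Markov random field (NMRF) is tight when its graph is perfect, and claims that message passing therefore solves such models exactly and efficiently. Foulds et al. (2011) show that the claim fails for the usual monotone algorithms, which can stop at suboptimal fixed points even when the relaxation is tight. They recover exactness with a subgradient method, without a polynomial bound on its running time. They also raise the wider question of which problems message passing can solve, as compared with LP relaxations.

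We answer this question for models whose relaxation is tight for all unary potentials, subject to mild conditions on the factors and hard constraints. This is a natural requirement, since the unary potentials carry the observed evidence and vary from one query to the next. Dual message passing cannot certify a MAP unless the relaxation is tight. We prove the converse, in polynomial time. One algorithm covers perfect NMRFs with clique factors, attractive models, bipartite $b$-matching and integral set covering, without being told why the relaxation is tight.

Section 2 gives background and Section 3 reviews the known guarantees. In Section 4 we show that the conditioning of the dual is determined, up to polynomial factors, by how fractional the primal solutions can be. Section 5.1 deduces the polynomial bound for message passing. Section 5.2 treats relaxations that are too large to write down, such as those for general perfect graphs and nonbipartite matching. Section 6 gives the counterexamples, and Section 7 concludes.

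## 2 BACKGROUND

### 2.1 The LP Relaxation and Its Dual

A model has variables $x_i$ with finite label sets $X_i$, where $|X_i|\ge2$, and factors $a$. We write $i\in a$ if factor $a$ involves variable $i$, and assume that every variable lies in some factor. Each factor has a set $X_a$ of allowed configurations and a table $\theta_a:X_a\to\mathbb R$. It is a *hard constraint* if some configuration is not allowed. The MAP problem is to maximize the score $\theta(x)=\sum_a\theta_a(x_a)$ over the assignments that all factors allow. *Evidence* is an additional score $\sum_iu_i(x_i)$, with each $u_i$ absorbed into a factor containing $i$. We measure size by

$$n=\sum_i(|X_i|-1),\qquad N=\sum_a|a|,\qquad r=\max_a|a|,\qquad H=\sum_a\log|X_a| .$$

*Beliefs* $b$ consist of a distribution $b_a$ on each $X_a$, with marginals $b_{ai}$. They are *consistent* if there are node marginals $\mu=(\mu_i)$ with $b_{ai}=\mu_i$ whenever $i\in a$, and such a $\mu$ is *feasible*. The LP relaxation is

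$$L^*=\max\{\langle\theta,b\rangle: b\text{ consistent}\}.$$

It is *tight* if $L^*$ equals the MAP score. The model is *full-dimensional* if the feasible $\mu$ form a set of dimension $n$. This is automatic when there are no hard constraints.

The dual variables are messages $\lambda_{ai}:X_i\to\mathbb R$ with $\sum_{a\ni i}\lambda_{ai}=0$ for each $i$. They define tables $\theta^\lambda_a(x_a)=\theta_a(x_a)+\sum_{i\in a}\lambda_{ai}(x_i)$ and, for a temperature $T>0$, the bounds

$$U_0(\lambda)=\sum_a\max_{x_a}\theta_a^\lambda(x_a),\qquad U_T(\lambda)=\sum_aT\log\sum_{x_a}e^{\theta_a^\lambda(x_a)/T}.$$

The bound $U_T$ is nondecreasing in $T$, and $L^*\le U_0\le U_T\le U_0+TH$. LP duality gives $\min_\lambda U_0(\lambda)=L^*$.

The *regret* of a configuration is $c_a(x_a)=\max\theta_a^\lambda-\theta_a^\lambda(x_a)\ge0$. For consistent beliefs $p$ the messages cancel, so

$$\langle c,p\rangle=U_0(\lambda)-\langle\theta,p\rangle .\tag{1}$$

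For arbitrary beliefs $b$ and node distributions $\mu$, we measure disagreement in total variation:

$$R(b,\mu)=\sum_a\sum_{i\in a}\mathrm{TV}(b_{ai},\mu_i).$$

### 2.2 NAND Markov Random Fields and Perfect Graphs

A *cardinality factor* on binary variables allows the configurations with $\sum_{i\in a}x_i\le k$ for an integer $k$, possibly after negating some variables. Its table is a sum of unary terms. Clauses are the case $k=|a|-1$, and NAND constraints are the case $k=1$.

An NMRF encodes the maximum weight stable set problem on a graph $G$. We place a NAND factor on each maximal clique, which gives a full-dimensional model. Its relaxation is tight for all weights exactly when $G$ is perfect (Chvátal, 1975).

A perfect graph can have exponentially many maximal cliques: the complement of a perfect matching on $n$ nodes has $2^{n/2}$. Thus the clique model cannot always be constructed in polynomial time. We return to this point in Section 5.2.

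## 3 SOLVING LP RELAXATIONS BY MESSAGE PASSING

The fixed point method that Foulds et al. (2011) call DD-FP visits each variable and averages its max-marginals across factors. Replacing $U_0$ by $U_T$ removes the suboptimal fixed points, and lowering $T$ during the run is an established technique (Johnson et al., 2007; Savchynskyy et al., 2012). The update that we analyze is this known one.

Meshi et al. (2012) prove convergence rates for such updates that are polynomial in the inverse accuracy. Lee et al. (2020) prove exact recovery for tight pairwise models, in time polynomial in the inverse of the gap between the two best vertices of the relaxation. Neither bound is polynomial in the length of the input. The rate of Voráček and Werner (2024) concerns convergence to a fixed point, which need not be optimal. In general the relaxation is as hard as linear programming itself (Průša and Werner, 2015).

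Logarithmic dependence on the accuracy is known under assumptions on the constraint matrix. For assignment and transport problems it is achieved by the auction algorithm with scaling (Bertsekas, 1988) and by Sinkhorn's algorithm with scheduled regularization (Chen et al., 2022). More generally, the first order method of Cole et al. (2024) is polynomial in the circuit imbalance of the matrix. Tightness does not control that quantity. For example, every 0/1 matrix occurs inside the clique matrix of a perfect graph: make its columns a clique, and add one node for each row, adjacent to the support of that row.

For exponentially many constraints, message passing is usually combined with a search for violated ones (Sontag et al., 2008). Polynomial bounds for cutting plane methods of this kind are known in special cases, notably matching (Chandrasekaran et al., 2016). The general polynomial methods are the ellipsoid method and its successors (Grötschel et al., 1988). Simpler oracle methods, such as that of Dadush et al. (2022), are again polynomial in the inverse accuracy.

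Our analysis uses the vertices of the relaxation in place of its matrix. It borrows the scaling framework from the work above, and from Tardos (1986) the idea of comparing reduced costs with the current error. Kitahara and Mizuno (2013) used the smallest positive coordinate of a vertex to analyze the simplex method, and our parameter $\phi$ below is of the same kind.

## 4 TIGHT RELAXATIONS ARE WELL CONDITIONED

Throughout this section and Section 5.1, the model is full-dimensional.

Its *fractionality* is the least $\phi\ge1$ such that, for all evidence, the LP has an optimal solution whose nonzero entries are all at least $1/\phi$. We call consistent beliefs with such entries *coarse*. Thus $\phi=1$ means that the relaxation is tight for all evidence, and in that case the coarse beliefs are the allowed assignments.

We also need a condition on individual factors. A distribution on $X_a$ is *efficient* if it maximizes the mean of $\theta_a$ among all distributions with the same marginals. For $\kappa\ge1$, a factor is *$\kappa$-regular* if the following hold.

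* **(R1)** Within the product of the probability simplices, the marginals of distributions on $X_a$ are described by inequalities $\sum_{i\in a}\langle w_i,\mu_i\rangle\ge0$, where each $w_i$ is integer-valued and $\max w_i-\min w_i\le\kappa$.
* **(R2)** Let $c_a$ be the regret of $\theta_a$ plus any unary terms. For every $t>0$, every efficient $p$ and every distribution $q$ on $X_a$,
$$\langle\min(c_a,t),p\rangle\le\langle c_a,q\rangle+\kappa t\sum_{i\in a}\mathrm{TV}(p_i,q_i).$$

The common types of factor are regular, whatever their tables.

**Lemma 4.1.** *Let $\ell=\sum_{i\in a}|X_i|$. Every factor is $(\ell\cdot\ell!)$-regular. Unary and pairwise factors are $\ell$-regular, and cardinality factors are 2-regular.*

*Proof.* Let $A$ be the 0/1 matrix with $\ell$ rows that maps a distribution on $X_a$ to its marginals. Let $D$ be its largest absolute subdeterminant. Then $D\le\ell!$, and $D=1$ for unary and pairwise factors, since bipartite incidence matrices are totally unimodular. We show that the factor is $\ell D$-regular.

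By Cramer's rule, the cone $\{w:w^\top A\ge0\}$ is generated by integer vectors with entries in $[-D,D]$. Farkas' lemma then gives (R1), since $2D\le\ell D$.

For (R2) we use the sensitivity argument of Cook et al. (1986). The vector $(q-p,-A(q-p))$ lies in the kernel of $[A\ I]$. It is therefore a sum of kernel vectors of minimal support whose signs agree with its own. Each has at most $\ell+1$ nonzero entries, with ratios at most $D$ in absolute value. Separating the summands whose second part is zero from the others gives $q-p=u+v$, where

$$Au=0,\qquad\|v\|_1\le\ell D\,\|A(q-p)\|_1 .$$

Because the signs agree, $p+u$ and $p'=q-u=p+v$ are distributions. Efficiency of $p$ gives $\langle c_a,u\rangle\ge0$, so $\langle c_a,p'\rangle\le\langle c_a,q\rangle$. Finally $\langle\min(c_a,t),p\rangle\le\langle c_a,p'\rangle+t\,\mathrm{TV}(p,p')$, which proves (R2).

For a cardinality factor, the inequality $\sum_i\mu_i(1)\le k$ gives (R1). The regret is affine with minimum zero, so LP duality gives

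$$c_a(x)=\alpha_0\Big(k-\sum_ix_i\Big)+\sum_i\alpha_is_i(x_i),$$

where every $\alpha\ge0$ and $s_i$ is $x_i$ or $1-x_i$. Replace each coefficient $\alpha$ by $\min(\alpha,t)$ to obtain $\tilde c$. The terms that these coefficients multiply are nonnegative integers, so $\min(c_a,t)\le\tilde c\le c_a$. Since $\tilde c$ is affine with slopes at most $2t$ in absolute value, (R2) follows. □

From now on all factors are $\kappa$-regular, and we set

$$K=\phi\kappa\sigma,\qquad\sigma=\begin{cases}1&\text{if there are no hard constraints,}\\1+N(n+1)\kappa\phi&\text{otherwise.}\end{cases}$$

**Lemma 4.2.** *Every feasible $\mu$ is the vector of node marginals of a convex combination $p$ of coarse beliefs such that every $p_a$ is efficient.*

*Proof.* Let $g(\mu)$ be the largest score of consistent beliefs with node marginals $\mu$. Let $g'(\mu)$ be the same maximum over convex combinations of coarse beliefs. Empty maxima are $-\infty$. Both sets of beliefs are compact and convex, so $g$ and $g'$ are concave and upper semicontinuous. By the definition of $\phi$, the functions $g+\langle u,\cdot\rangle$ and $g'+\langle u,\cdot\rangle$ have the same maximum for every $u$. Hence $g$ and $g'$ have the same conjugate, and $g=g'$. The maximization defining $g(\mu)$ separates over the factors, so any maximizer is efficient in each factor. □

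**Lemma 4.3.** *For any beliefs $b$ and node distributions $\mu$, there is a feasible $\mu'$ with $R(b,\mu')\le\sigma R(b,\mu)$.*

*Proof.* Without hard constraints, take $\mu'=\mu$. Otherwise, Lemma 4.2 and full dimension provide $n+1$ coarse beliefs with affinely independent node marginals. Let $\mu^\circ$ be the average of these marginals.

Consider an inequality $w(\cdot)\ge0$ from (R1), with $w$ not identically zero on the product of simplices. Then $w$ is positive at one of the $n+1$ points. Its value there is the mean of a nonnegative integer function under a coarse distribution, so it is at least $1/\phi$. Thus $w(\mu^\circ)\ge1/((n+1)\phi)$. The marginals of $b_a$ satisfy the inequalities of factor $a$, so also $w(\mu)\ge-\kappa R(b,\mu)$.

It follows that $\mu'=(1-\tau)\mu+\tau\mu^\circ$ is feasible for $\tau=\min\{1,(n+1)\phi\kappa R(b,\mu)\}$. Moreover $R(b,\mu')\le R(b,\mu)+N\tau$. □

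The usual analysis charges disagreement at the scale of the potentials. The next theorem charges it at the scale of the current duality gap, which is what makes linear convergence possible.

**Theorem 4.4.** *Let $\lambda$ be any messages, with regrets $c$ and gap $\delta=U_0(\lambda)-L^*$. For all beliefs $b$ and node distributions $\mu$,*

$$\delta\le\langle c,b\rangle+K\delta\,R(b,\mu).\tag{2}$$

*If $\phi=1$ and the MAP $x^*$ beats every other assignment by at least $\Delta>0$, then for all $i\in a$,*

$$b_{ai}(x_i^*)\ge1-\langle c,b\rangle/\Delta-2K\,R(b,\mu).\tag{3}$$

*Proof.* Take $\mu'$ from Lemma 4.3, and let $p$ be the combination that Lemma 4.2 gives for $\mu'$. Summing (R2) over the factors yields, for all $t>0$,

$$\langle\min(c,t),p\rangle\le\langle c,b\rangle+\kappa\sigma t\,R(b,\mu).\tag{4}$$

For (2), assume $\delta>0$ and put $t=\phi\delta$. We claim that every coarse $q$ has $\langle\min(c,t),q\rangle\ge\delta$. If some configuration in the support of $q$ has regret above $t$, it alone contributes at least $t/\phi=\delta$. Otherwise the truncation has no effect, and (1) gives $\langle c,q\rangle\ge\delta$. By averaging, the left side of (4) is at least $\delta$.

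For (3), $p$ comes from a distribution $\pi$ on allowed assignments. By (1), each $x\ne x^*$ has total regret at least $\Delta$, and this remains true after each term is truncated at $\Delta$. So (4) with $t=\Delta$ gives

$$\pi(x\ne x^*)\le\langle c,b\rangle/\Delta+KR(b,\mu).$$

The marginals of $\pi$ are $\mu'$, and $\mathrm{TV}(b_{ai},\mu'_i)\le KR(b,\mu)$. □

Define the *condition number* $\chi$ as the least constant with the following property. For all evidence and all $\lambda$, some minimizer $\lambda^*$ of $U_0$ satisfies $\|\lambda-\lambda^*\|_\infty\le\chi\,(U_0(\lambda)-L^*)$. For pairwise or bounded-size factors, it is polynomially equivalent to the fractionality.

**Theorem 4.5.** *Let $s=\max_a|X_a|$. Then $\chi\le K$ and $\phi\le s(1+2r\chi)$.*

*Proof.* Fix $\lambda$, with gap $\delta$. Given beliefs $b$, let $\mu_i$ be the average of the $b_{ai}$ over $a\ni i$. Let $e_{ai}$ be the indicator of the labels where $b_{ai}>\mu_i$, and let $\bar e_i$ be its average over $a\ni i$. The messages $\nu_{ai}=K\delta(\bar e_i-e_{ai})$ sum to zero at each variable and have $\|\nu\|_\infty\le K\delta$. By (2),

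$$\langle\theta^{\lambda+\nu},b\rangle=U_0(\lambda)-\langle c,b\rangle-K\delta R(b,\mu)\le L^*.$$

By the minimax theorem, a single $\nu$ of norm at most $K\delta$ satisfies $\langle\theta^{\lambda+\nu},b\rangle\le L^*$ for every $b$. Then $U_0(\lambda+\nu)=L^*$, so $\chi\le K$.

For the second inequality, fix the evidence and a vertex $\mu$ of the set of optimal node marginals. After a small change of evidence, $\mu$ is the only optimal vector of node marginals. Let $F_a$ be the set of efficient distributions with marginals $\mu$, and $S_a$ the union of their supports. The optimal beliefs now form the product of the $F_a$, and they are also optimal for the original evidence. By strict complementarity, some optimal $\lambda$ has regrets that vanish exactly on the sets $S_a$. In particular, $F_a$ consists of all distributions on $S_a$ with marginals $\mu$.

Fix $a$ and $e\in S_a$, and let $m=\max_{p\in F_a}p(e)$. By LP duality there is a sum of unary terms $w$ with $w\ge0$ on $S_a$, with $w(e)\ge1$, and with mean $m$ under $\mu$. Some $e'\in S_a$ has $w(e')\le m$.

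Subtract $\epsilon w$ from $\theta_a$. For small $\epsilon>0$ the optimal beliefs do not change, the optimum falls by $\epsilon m$, and $U_0(\lambda)$ does not rise. So $\lambda$ has gap at most $\epsilon m$. Under $\lambda$, the entries at $e$ and $e'$ now differ by at least $\epsilon(1-m)$. Under optimal messages they are equal, by complementary slackness. Hence $2r\chi\epsilon m\ge\epsilon(1-m)$, that is, $m\ge1/(1+2r\chi)$.

In each factor, average these maximizing distributions over $e\in S_a$. The result is an optimal solution whose nonzero entries are at least $1/(s(1+2r\chi))$. □

## 5 ALGORITHMS

We now give two algorithms. The first runs on an explicit factor graph, and the second generates constraints as it needs them. Each monotonically decreases an upper bound on the MAP score.

### 5.1 Annealed DD-FP

At temperature $T$, each factor holds the belief $b_a\propto\exp(\theta_a^\lambda/T)$. Let $N_i$ be the number of factors containing $i$. Updating variable $i$ means setting, simultaneously for all $a\ni i$,

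$$\lambda_{ai}\leftarrow\lambda_{ai}-T\log b_{ai}+\frac T{N_i}\sum_{a'\ni i}\log b_{a'i}.\tag{5}$$

Full dimension ensures that all these marginals are positive. As $T\to0$, the rule becomes DD-FP, up to additive constants.

A *sweep* updates every variable once, in any order. *Annealed DD-FP* performs sweep $t=0,1,\dots$ at temperature $T_t=(1-\gamma)^tT_0$. Write $\lambda_t$ for the messages before sweep $t$, and put

$$\rho=\frac1{32\,r^2K^2N},\qquad\gamma_0=\frac\rho{6H}.$$

#### 5.1.1 Properties of Annealed DD-FP

Call a sweep *quiet* if it decreases $U_T$ by at most $\rho T$.

**Lemma 5.1.** *No update increases $U_T$. After a quiet sweep, there is a $\mu$ with $KR(b,\mu)\le1/8$.*

*Proof.* Consider an update of $i$. Let $g$ be the geometric mean of the $b_{ai}$ over $a\ni i$, let $Z=\sum_xg(x)$, and let $\mu_i=g/Z$. The update multiplies the normalizer of each factor $a\ni i$ by $Z$, and multiplies its belief by $\mu_i(x_i)/b_{ai}(x_i)$. The new belief has marginal $\mu_i$, and its total variation distance from the old one is $\epsilon_{ai}=\mathrm{TV}(\mu_i,b_{ai})$. By Pinsker's inequality, $U_T$ decreases by

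$$-TN_i\log Z=T\sum_{a\ni i}\mathrm{KL}(\mu_i\,\|\,b_{ai})\ge2T\sum_{a\ni i}\epsilon_{ai}^2 .$$

During the rest of the sweep, $b_a$ moves by at most $\sum_{j\in a}\epsilon_{aj}$. At the end of a quiet sweep, the Cauchy–Schwarz inequality therefore gives

$$R(b,\mu)\le r\sum_a\sum_{j\in a}\epsilon_{aj}\le r\sqrt{N\rho/2}=\frac1{8K}.\qquad\square$$

**Theorem 5.2.** *Let $0<\gamma\le\gamma_0$, and suppose that $U_0(\lambda_0)-L^*\le2HT_0$. Then the bounds $U_{T_t}(\lambda_t)$ are nonincreasing, and*

$$0\le U_{T_t}(\lambda_t)-L^*\le3HT_0(1-\gamma)^t .$$

*Any run of more than $1/\gamma_0$ consecutive sweeps contains a quiet one. If $\phi=1$ and the MAP $x^*$ has margin $\Delta>0$, then after every quiet sweep with $T\le\Delta/(8H)$ we have $b_{ai}(x_i^*)>1/2$ for all $i\in a$.*

*Proof.* Neither an update nor a drop in temperature increases the bound. Writing $\mathrm{Ent}$ for entropy, we have

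$$U_T=U_0-\langle c,b\rangle+T\sum_a\mathrm{Ent}(b_a).$$

Since $U_T\ge U_0$, this implies $\langle c,b\rangle\le TH$. After a quiet sweep, (2) and Lemma 5.1 give $U_0-L^*\le2\langle c,b\rangle$. Substituting in the identity, we obtain $U_T-L^*\le2TH$.

Let $g_t=(U_{T_t}(\lambda_t)-L^*)/T_t$, so that $g_0\le3H$. Suppose $g_t\le3H$. If sweep $t$ is quiet, then $g_{t+1}\le2H/(1-\gamma)\le3H$. If it is not, then $\gamma g_t\le\rho/2$ gives

$$g_{t+1}\le\frac{g_t-\rho}{1-\gamma}\le g_t-\frac\rho2 .$$

Thus $0\le g_t\le3H$ for all $t$, and at most $6H/\rho=1/\gamma_0$ consecutive sweeps can fail to be quiet. The last claim follows from (3), because $\langle c,b\rangle/\Delta\le1/8$. □

The rate does not depend on the size of the potentials or on the margin.

**Corollary 5.3.** *Consider full-dimensional models with integer tables, in which each factor is pairwise, is a cardinality factor, or has bounded arity and label sets. If the relaxation is tight for all evidence, then annealed DD-FP finds a MAP in time polynomial in the length of the input.*

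*Proof.* By Lemma 4.1, $1/\gamma_0$ is polynomial. Number the variables, number each label set from zero, and add the evidence $u_i(x_i)=x_i/\prod_{j\le i}|X_j|$. Its total lies in $[0,1)$ and is different for every assignment. The MAP is then unique, has margin at least $2^{-n}$, and is a MAP of the original model.

Take $\lambda_0=0$, $\gamma=\gamma_0$ and $T_0=1+\sum_a(\max\theta_a-\min\theta_a)$. After each sweep, read off the most likely label of each variable from one of its factors, and keep the best allowed assignment seen. By Theorem 5.2 this is a MAP after $O((n+\log(HT_0))/\gamma_0)$ sweeps.

It remains to check that finite precision suffices. Round each updated message to within $\xi T$, where $\xi=\rho/(2N)$, preserving the zero sums. Each rounding changes $U_T$ by at most $\xi T$, and one belief by at most $\xi$ in total variation. A sweep with net decrease at most $\rho T$ then ends with

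$$R(b,\mu)\le r\Big(\sqrt{3N\rho/4}+N\xi\Big)<\frac3{16K}.$$

This is enough for the rate and the decoding claim in Theorem 5.2. An update increases $\|\lambda\|_\infty$ by at most $2r\|\lambda\|_\infty+T_0(1+H)$, so all numbers have polynomially many bits. The log-marginals of a cardinality factor can be computed by dynamic programming. □

The corollary applies to perfect NMRFs given with their clique factors, to bipartite $b$-matching, and to set covering problems whose polytope is full-dimensional and integral. It also applies to supermodular pairwise or bounded-size tables on ordered labels, for which the relaxation is tight (see Kolmogorov et al., 2015).

For a pairwise model with $m$ edges, $k$ labels and no hard constraints, each bit of accuracy costs $O(\phi^2m^2k^2\log k)$ sweeps. Binary pairwise relaxations are half-integral (Padberg, 1989). They have $\phi\le2$, so $O(m^2)$ sweeps per bit suffice even when they are not tight.

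### 5.2 Annealed Constraint Pursuit

We now maximize $f^\top x$, for a nonzero integer vector $f$, over a full-dimensional polytope with 0/1 vertices,

$$P=\{\mu\in[0,1]^n:a_j^\top\mu\le\beta_j\text{ for all }j\in J\}.$$

The $a_j$ are nonzero integer vectors with $\|a_j\|_1\le k$, the $\beta_j$ are integers, and $J$ may be exponentially large. Fix a point $\mu^\circ\in P$ at which every constraint $j$ has slack at least $1/(n+1)$. The average of any $n+1$ affinely independent vertices will do. Put

$$\eta=\frac1{16(n+1)^2k},\qquad\tau=2(n+1)\eta .$$

Given $\mu\in[0,1]^n$, a *pursuit routine* either returns some $j$ with $a_j^\top\mu\ge\beta_j+\eta$, or correctly reports that $\mu'=(1-\tau)\mu+\tau\mu^\circ$ lies in $P$. There are two easy ways to build one.

* If $\mu^\circ$ is known, run any separation algorithm for the constraints $J$ at $\mu'$. A constraint violated there is violated at $\mu$ by more than $2\eta$.
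* Otherwise, round each $\mu_i$ to the nearest multiple of $\eta/k$ and find a most violated constraint at the rounded point. Return it if its violation is at least $3\eta/2$. If not, every violation at $\mu$ is at most $2\eta$, which implies $\mu'\in P$.

Each constraint holds a price $y_j\ge0$, and only the positive prices are stored. Variable $i$ receives the prices of its constraints and replies with a belief $\mu_i$:

$$z_i=f_i-\sum_jy_ja_{ji},\qquad\mu_i=\min\{1,\max\{0,\tfrac12+z_i/T\}\}.$$

The algorithm starts from $y=0$ and $T=2\|f\|_\infty$. With step size $h=\eta T/k^2$, it repeatedly applies the first applicable rule below.

1. If some $j$ has $y_j>0$ and $a_j^\top\mu\le\beta_j-\eta$, decrease $y_j$ by $h$.
2. If the pursuit routine returns some $j$, increase $y_j$ by $h$.
3. Otherwise end the current *phase*, and halve $T$ and $h$.

Prices are always multiples of the current $h$, so they stay nonnegative. The algorithm performs coordinate descent on

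$$V_T(y)=\sum_j\beta_jy_j+\sum_i\psi_T(z_i),\qquad\psi_T(z)=\max_{0\le\xi\le1}\Big[z\xi+\frac T2\xi(1-\xi)\Big].$$

For every $x\in P$ we have

$$V_T(y)-f^\top x=\sum_jy_j(\beta_j-a_j^\top x)+\sum_i\big(\psi_T(z_i)-z_ix_i\big).\tag{6}$$

All terms on the right are nonnegative, so $V_T$ is an upper bound on the optimum.

#### 5.2.1 Properties of Annealed Constraint Pursuit

**Theorem 5.4.** *The bound $V_T(y)$ never increases. Each phase makes $O(n^5k^4)$ price changes, whatever the number of constraints, and ends with the bound within $nT/2$ of the optimum. If the optimal vertex $x^*$ beats every other vertex by more than $nT/2$, then at the end of the phase $x_i^*=1$ exactly when $z_i>0$.*

*Proof.* The derivative of $\psi_T$ is $1/T$-Lipschitz, and $\psi_T'(z_i)=\mu_i$. Hence $\partial V_T/\partial y_j=\beta_j-a_j^\top\mu$, and each price change decreases $V_T$ by at least

$$\eta h-\frac{k^2h^2}{2T}=\frac{\eta^2T}{2k^2}.\tag{7}$$

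Halving $T$ does not increase $V_T$.

At the end of a phase $\mu'\in P$, so there is a random vertex $x$ of $P$ with mean $\mu'$. Call $x$ *good* if it meets every positively priced constraint with equality, and has $x_i=\mu_i$ whenever $|z_i|\ge T/2$. We show that $x$ is good with probability at least $3/4$.

Choose at most $n+1$ positively priced constraints whose vectors $(a_j,\beta_j)$ span those of all the positively priced constraints. Equality in the chosen ones implies equality in all of them. Rule 1 does not apply and $\|\mu'-\mu\|_\infty\le\tau$, so each chosen constraint has expected slack at most $\eta+\tau k$. The slack is a nonnegative integer, so this also bounds the probability that it is nonzero.

If $|z_i|\ge T/2$, then $\mu_i\in\{0,1\}$, and $x_i\ne\mu_i$ with probability at most $\tau$. Altogether, $x$ fails to be good with probability at most

$$(n+1)(\eta+\tau k)+n\tau\le2(n+1)k\tau=\tfrac14 .$$

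Now apply (6) to a good vertex. The first sum vanishes, as do the terms with $|z_i|\ge T/2$. Each remaining term equals $(z_i\pm T/2)^2/(2T)\le T/2$. Thus every good vertex satisfies $V_T(y)-f^\top x\le nT/2$, which proves the bound at the end of the phase.

It follows that every later phase starts with gap at most $nT$, where $T$ is its own temperature. The same holds for the first phase, by (6). By (7), a phase makes at most $2nk^2/\eta^2=O(n^5k^4)$ changes.

Finally, under the margin assumption the only good vertex is $x^*$. Hence $|\mu_i-x_i^*|\le1/4+\tau<1/2$ for every $i$. □

**Corollary 5.5.** *An optimal vertex of $P$ can be found with $O(n^5k^4(n+\log\|f\|_\infty))$ price changes and calls to the pursuit routine.*

*Proof.* Replace $f_i$ by $2^nf_i+2^{i-1}$. The optimum becomes unique, has margin at least 1, and is optimal for $f$. Stop after the first phase with $T<2/n$. □

For polynomial $k$, all arithmetic is exact, on rationals of polynomial length. Outside the pursuit routine, no linear system is solved and no matrix is updated.

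For a perfect NMRF we take the clique inequalities, so $k\le n$. The second pursuit routine asks for a heaviest clique under polynomially bounded integer weights. Replicating nodes turns this into an unweighted problem and preserves perfection (Lovász, 1972). It can then be solved, for example, by the walk counting algorithm of Ahmadi et al. (2026). This gives the MAP of any perfect NMRF in time polynomial in the number of nodes and the length of the weights, using only polynomially many cliques.

Corollary 5.5 also applies to the following problems, whose polytopes and separation algorithms are classical (Grötschel et al., 1988; Barahona and Mahjoub, 1986):

* weighted matching in general graphs, with blossom inequalities;
* Ising models without a field on graphs with no $K_5$ minor, with cycle inequalities;
* weighted stable sets in t-perfect graphs, with edge and odd cycle inequalities.

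For the last of these, Eisenbrand et al. (2003) gave a combinatorial algorithm in the unweighted case.

## 6 COUNTEREXAMPLES

One might hope to assume only that the given instance is tight, or to allow arbitrary hard constraints. A single construction rules out both for annealed DD-FP.

Take variables $u_j,v_j\in\{-1,0,1\}$ for $0\le j<m$, and $u_m\in\{0,1\}$. The score is $u_m$, placed in a unary factor. Each of the following constraints is a separate factor with a zero table:

$$u_0=-v_0,\qquad u_j=v_j,\qquad u_{j+1}=u_j+v_j,\qquad|u_j|\le u_m\qquad(0\le j<m).$$

We call this the *hard* model. In the *soft* model, violating configurations are allowed and have score $-2^{m+2}$.

**Theorem 6.1.** *The hard model is tight for all evidence. The soft model has no hard constraints, and its relaxation has a unique optimum, which is integral. Both have $L^*=0$ and $U_0(0)=1$. In both, starting from $\lambda=0$ with any nonincreasing positive temperatures, update (5) needs at least $2^{m-5}/(1+T_0H)$ sweeps to bring $U_0$ below $1/4$. Here $H=O(m)$.*

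*Proof.* For consistent beliefs in the hard model, the constraints give $\mathbb Eu_0=0$ and $\mathbb Eu_{j+1}=2\,\mathbb Eu_j$. So $u_m=0$ with probability one, which forces every variable to zero. The relaxation is thus a single integral point.

In the soft model, let $\epsilon$ be the total mass that consistent beliefs put on violating configurations. The same recursion with errors gives $\mathbb Eu_m\le2^m\epsilon+3\cdot2^{m-1}\epsilon$. This is less than the penalty $2^{m+2}\epsilon$ unless $\epsilon=0$. So the zero assignment is the unique optimum.

Next we construct beliefs $b^*$ that are almost consistent. Let

$$\nu_j(0)=\tfrac12,\qquad\nu_j(\pm1)=\tfrac14\pm2^{j-m-2}\qquad(0\le j\le m).$$

In the factor on $(u_j,v_j,u_{j+1})$, give mass

* $\nu_{j+1}(1)/2$ to each of $(1,0,1)$ and $(0,1,1)$;
* $\nu_{j+1}(-1)/2$ to each of $(-1,0,-1)$ and $(0,-1,-1)$;
* $1/8$ to each of $(1,-1,0)$ and $(-1,1,0)$;
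* $1/4$ to $(0,0,0)$.

Its marginals are $\nu_j,\nu_j,\nu_{j+1}$, and $\nu_m(-1)=0$ as required. In the other constraint factors, draw $u_j$ from $\nu_j$ and set $v_0=-u_0$, $v_j=u_j$ or $u_m=|u_j|$, respectively. The unary factor has belief $\nu_m$.

These beliefs use no violating configuration and have score $1/2$. Every marginal gives every label mass at least $1/8$. The only inconsistency is the marginal of $v_0$ in the factor $u_0=-v_0$, which is at $\ell_1$ distance $2^{-m}$ from $\nu_0$. Hence, while $\|\lambda\|_\infty\le2^{m-2}$,

$$U_0(\lambda)\ge\langle\theta^\lambda,b^*\rangle\ge\tfrac12-2^{-m}\|\lambda\|_\infty\ge\tfrac14 .$$

During this time, monotonicity of $U_T$ shows that the current beliefs $b$ satisfy

$$\sum_a\sum_{x_a}b_a^*(x_a)\,T\log\frac1{b_a(x_a)}=U_T(\lambda)-\langle\theta^\lambda,b^*\rangle\le1+T_0H .$$

All terms on the left are nonnegative, and $b_a(x_a)\le b_{ai}(x_i)$. Therefore $0\le-T\log b_{ai}(x_i)\le8(1+T_0H)$ for every label. By (5), each message changes by at most $8(1+T_0H)$ per sweep, and the claim follows. □

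In particular, $T_0=1$ satisfies the initial condition of Theorem 5.2 in both models, yet convergence takes exponentially many sweeps.

Some equality constraints are nevertheless harmless. For example, perfect matchings form a face of the full-dimensional matching polytope. Large unary weights enforce such a face, and our bounds depend only on the logarithm of those weights.

## 7 DISCUSSION

Tightness of a relaxation is usually treated separately from the speed of the algorithms that solve it. We have shown that tightness for all evidence also controls speed. For full-dimensional models with the usual types of factor, it bounds the condition number of the dual, and annealed message passing finds the MAP in polynomial time. For 0/1 polytopes with small integer inequalities, the number of price updates does not even depend on the number of constraints. Perfect NMRFs, the subject of Jebara (2009) and Foulds et al. (2011), are one instance of both results.

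The polynomials are large, and we have not evaluated the algorithms experimentally. The proofs need a positive temperature, so they say nothing about the fixed points of max-product updates. They also leave out models that are tight only for a restricted family of unary potentials, such as $k$-submodular energies. Whether message passing solves those in polynomial time with arbitrary weights is a natural next question.

### References

A. A. Ahmadi, P. K. Kothari, and Y. Tang. A polynomial-time algorithm for coloring perfect graphs based on walk counting. arXiv:2607.09309, 2026.

F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14:105–123, 1988.

K. Chandrasekaran, L. A. Végh, and S. Vempala. The cutting plane method is polynomial for perfect matchings. *Mathematics of Operations Research*, 41:23–48, 2016.

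J. Chen, L. Chen, Y. P. Liu, R. Peng, and A. Ramaswami. Exponential convergence of Sinkhorn under regularization scheduling. arXiv:2207.00736, 2022.

V. Chvátal. On certain polytopes associated with graphs. *J. Combin. Theory Ser. B*, 18:138–154, 1975.

R. Cole, C. Hertrich, Y. Tao, and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. In *IPCO*, 2024.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

D. Dadush, C. Hojny, S. Huiberts, and S. Weltge. A simple method for convex optimization in the oracle model. In *IPCO*, 2022.

F. Eisenbrand, S. Funke, N. Garg, and J. Könemann. A combinatorial algorithm for computing a maximum independent set in a t-perfect graph. In *SODA*, 2003.

J. R. Foulds, N. Navaroli, P. Smyth, and A. Ihler. Revisiting MAP estimation, message passing and perfect graphs. In *AISTATS*, 2011.

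M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. Jebara. MAP estimation, message passing, and perfect graphs. In *UAI*, 2009.

J. K. Johnson, D. M. Malioutov, and A. S. Willsky. Lagrangian relaxation for MAP estimation in graphical models. In *Allerton Conference*, 2007.

T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, 137:579–586, 2013.

V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44:1–36, 2015.

J. N. Lee, A. Pacchiano, and M. I. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. In *AISTATS*, 2020.

L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics*, 2:253–267, 1972.

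O. Meshi, T. Jaakkola, and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. In *NIPS*, 2012.

M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.*, 37:898–904, 2015.

B. Savchynskyy, S. Schmidt, J. Kappes, and C. Schnörr. Efficient MRF energy minimization via adaptive diminishing smoothing. In *UAI*, 2012.

D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola, and Y. Weiss. Tightening LP relaxations for MAP using message passing. In *UAI*, 2008.

É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.
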